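\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\W}{\mathbb{W}}
\newcommand{\HL}{\mathcal{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\jap}[1]{\langle #1 \rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Ker}{Ker}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Gradient descent for one-layer networks with arbitrary fixed biases:
pointwise convergence and the sharp growth of the uniform error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent with the squared $L^2$ loss for a one-hidden-layer $\mathrm{ReLU}^k$ network on an interval, whose fixed biases are distributed according to an arbitrary measure. For uniformly distributed biases and $k=1$, Maci\`a and Nakamura proved convergence in $L^2$. We prove convergence in $L^p$ and almost everywhere for every target in $L^p$, $1<p<\infty$, with a maximal inequality whose constant is independent of the biases, the width and the learning rate.

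The range of $p$ is sharp. With $N$ neurons and $n$ steps of size $\e$, the worst amplification of the uniform error has exact order $\min\{N,\log(2+\e n)\}^{1/4}$, and for some smooth bias densities the iterates for a continuous target are unbounded. For densities bounded above and below, convergence holds at both endpoints.
\end{abstract}

\section{Introduction}

This paper concerns networks with one input variable and one hidden layer, in which only the output weights are trained. Maci\`a and Nakamura \cite{MN} analyzed the model
\[
g(x)=\int_0^1\psi(s)\,\mathrm{ReLU}(x-s)\,ds+b+cx,\qquad x\in[0,1],
\]
and proved that the gradient descent iterates $g_n$ converge in $L^2$ to any target $f\in L^2$. Their proof uses the spectral theorem, and so it controls the error in the norm that defines the loss. We ask whether the predictions $g_n(x)$ themselves converge, how large the error can become during training, and how the answers depend on the position of the biases.

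We replace $ds$ by an arbitrary measure $\nu$ of mass at most one, and $\mathrm{ReLU}$ by any positive integer power $\mathrm{ReLU}^k$. This includes continuous networks, as well as finite networks whose biases cluster in any way. Our first result, Theorem~\ref{t-Lp}, is the inequality
\[
\Bigl\|\sup_{n\ge0}|f-g_n|\Bigr\|_{L^p}\le C_{k,p}\norm{f-g_0}_{L^p},\qquad 1<p<\infty,
\]
with a constant independent of $\nu$. It gives convergence in $L^p$ and almost everywhere.

Our second result, Theorem~\ref{t-sup}, describes what happens in the uniform norm. For networks with at most $N\le\infty$ neurons and learning rate $\e$,
\[
\sup_{\nu}\,\sup_{f\ne g_0}\frac{\norm{f-g_n}_{L^\infty}}{\norm{f-g_0}_{L^\infty}}
\asymp\min\{N,\log(2+\e n)\}^{1/4}.
\]
This growth requires unevenly distributed biases. For the model of \cite{MN}, Theorem~\ref{t-reg} gives uniform convergence for every continuous target, and convergence in $L^1$ and almost everywhere for every integrable one.

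The model and the theorems are presented in Section~2. The main work is in Section~3, where we estimate the resolvent of the learning operator in the right half-plane, uniformly in $\nu$. We do this by testing a convexity identity against a weight adapted to $\nu$. Sections~4 and~5 deduce the theorems and construct the extremal biases.

We now describe the closest earlier work. The iteration is Landweber's \cite{La}, and its convergence in $L^2$ follows from Hilbert space theory for any $\nu$. Spectra of networks with fixed inner parameters are studied in \cite{HSTX,ZZZZ,LMX}, in $L^2$ and $L^2$-Sobolev norms. For uniform norm bounds on smoothing splines and kernel ridge regression with nondegenerate Sobolev penalties, see \cite{EL,HL}. For finitely many biases, the \emph{limit} of gradient descent is an orthogonal spline projection. Shadrin \cite{Sh} proved de Boor's conjecture that these projections are bounded on $L^\infty$ independently of the knots. Von Golitschek \cite{Go} found a shorter proof, and Passenbrunner and Shadrin \cite{PS} dominated the projections by the Hardy--Littlewood maximal function. Our theorems concern the whole training trajectory. They show that the knot-independent bounds extend to it for $1<p<\infty$, and that they fail for $p=1,\infty$ by the factor displayed above. We know of no earlier form of either statement, even for $k=1$.

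Several of our tools have a history. To our knowledge, the use of a convex quadratic expression in the derivatives of a spline to obtain knot-independent bounds goes back to \cite{Go}. The interpolation in Section~4 is modelled on Stein's proof of the maximal theorem for semigroups \cite{St}. Theorem~\ref{t-reg} uses the standard method of exponential weights \cite{Da}. Our lower bound makes the network imitate a discrete Volterra operator, and the exponent $1/4$ is familiar from the powers of $1-V$, with $V$ the Volterra operator \cite{MSZ}.

\section{The model with arbitrary biases}

\subsection{Definition of the network}

Let $I=[0,1]$, fix an integer $k\ge1$, and put $Y(z)=\max(0,z)^k/k!$. A \emph{bias measure} is a positive Borel measure $\nu$ on $(0,1)$ of mass at most one. For $\f=(\psi,c)$ in $\W=L^2(\nu)\oplus\mathbb{C}^{k+1}$, the output of the network is
\[
T\f(x)=\int Y(x-s)\psi(s)\,d\nu(s)+\sum_{j=0}^kc_j\frac{x^j}{j!},\qquad x\in I.
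\]
Complex scalars are only a convenience, since real data give real iterates. If $k=1$, Lebesgue measure gives the continuous network of \cite{MN}, and $\nu=N^{-1}\sum_{0<j<N}\delta_{j/N}$ gives the discrete one. We use the integral loss in all cases.

We write $\norm{\cdot}_p$ for the norm of $L^p(I)$ and of operators on it, and $\norm{\cdot}$ for Hilbert space norms. Unless stated otherwise, constants $C$ depend only on $k$. We denote by $\HL$ the uncentered Hardy--Littlewood maximal operator on $I$, and set $\HL_qf=(\HL|f|^q)^{1/q}$.

\subsection{Learning by gradient descent}

The vector $T^*\delta_x=(Y(x-\cdot),(x^j/j!)_j)\in\W$ is continuous in $x$ and has norm at most $C$. Thus $T$ maps $\W$ into $C(I)$, and $T^*$ is defined on all finite measures on $I$. Gradient descent for the loss $\norm{f-T\f}_2^2$ is
\[
g_n=T\f_n,\qquad \f_{n+1}=\f_n+2\e T^*(f-g_n),\qquad\f_0\in\W,
\]
and these formulas make sense for every $f\in L^1(I)$.

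Let $A=TT^*$. Since $\jap{A1,1}\ge1$ and $\operatorname{tr}A\le2$, we have $1\le\norm A\le2$. We always assume $0<\e\le(2\norm A)^{-1}$, which holds for all $\nu$ if $\e\le1/4$. Put
\[
S=1-2\e A,\qquad K_n=1-S^n,\qquad t=2\e n.
\]
Then $f-g_n=S^n(f-g_0)$, or equivalently $g_n=K_nf+S^ng_0$. Let $\Pi$ be the orthogonal projection of $L^2(I)$ onto the closure of $\Ran T$.

\begin{thm}\label{t-Lp}
Let $1<p<\infty$. For every bias measure, $\Pi$ extends or restricts to a bounded operator on $L^p(I)$, and for all $f\in L^p(I)$ and $\f_0\in\W$,
\[
\Bigl\|\sup_{n\ge0}|f-g_n|\Bigr\|_p\le C_{k,p}\norm{f-g_0}_p,\qquad
g_n\to\Pi f\ \text{ in $L^p(I)$ and a.e.}
\]
If $\nu$ has full support, then $\Pi f=f$. If $f-g_0=A^jf_1$ with $j\in\mathbb N$ and $f_1\in L^p(I)$, then $\norm{f-g_n}_p\le C_{k,p,j}\,t^{-j}\norm{f_1}_p$. The constants do not depend on $\nu$ or $\e$.
\end{thm}

Let $\Lambda_n(\nu)=\norm{S^n}_\infty=\norm{S^n}_1$. This is the largest factor by which $n$ steps can multiply the uniform error.

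\begin{thm}\label{t-sup}
Let $0<\e\le1/4$. For all $n\ge1$ and $N\in\{1,2,\dots,\infty\}$,
\[
C^{-1}\min\{N,\log(2+t)\}^{1/4}\le\sup_{\#\supp\nu\le N}\Lambda_n(\nu)\le C\min\{N,\log(2+t)\}^{1/4}.
\]
Moreover, there is a bias measure with a density in $C^\infty(I)$, positive on $[0,1)$, such that $\sup_n\norm{g_n}_\infty=\infty$ for some $f\in C(I)$, and $\sup_n\norm{g_n}_1=\infty$ for some $f\in L^1(I)$.
\end{thm}

\begin{thm}\label{t-reg}
Suppose that $\nu$ has a density bounded above and below by positive constants. Then $g_n\to f$ in $L^1(I)$ and a.e.\ for every $f\in L^1(I)$, and uniformly for every $f\in C(I)$.
\end{thm}

\subsection{Reduction to the resolvent}

For $\lambda\notin[-\norm A,0]$, the operator $R_\lambda=A(\lambda+A)^{-1}$ has the continuous kernel
\[
G_\lambda(x,y)=\jap{(\lambda+T^*T)^{-1}T^*\delta_y,T^*\delta_x}=G_\lambda(y,x).
\]
This formula and $K_n=2\e T\sum_{l<n}(1-2\e T^*T)^lT^*$ give the rough bounds
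\begin{equation}\label{e-rough}
|G_\lambda(x,y)|\le\frac{C}{\dist(\lambda,[-\norm A,0])},\qquad \norm{K_nf}_\infty\le Ct\norm f_1.
\end{equation}
Since $\lambda^{-1}R_\lambda=\lambda^{-1}-(\lambda+A)^{-1}$, for any contour winding once around $[-\norm A,0]$ we have
\begin{equation}\label{e-contour}
K_n=\frac1{2\pi i}\oint Q(\lambda)R_\lambda\,\frac{d\lambda}\lambda,\qquad Q(\lambda)=(1+2\e\lambda)^n.
\end{equation}
Here $|Q(\lambda)|\le\exp(t(\Re\lambda+\e|\lambda|^2))$. As $\e\le1/2$ and $\e(\norm A+\frac12)\le3/4$, it follows that
\begin{equation}\label{e-Q}
|Q(\lambda)|\le e^{-t|\Re\lambda|/4+t|\Im\lambda|^2/2}\qquad\text{if }-\norm A-\tfrac12\le\Re\lambda\le0.
\end{equation}

\section{Resolvent estimates independent of the biases}

\begin{thm}\label{t-res}
Let $0<\sigma\le r\le1$ and $E=\{\tau\in\mathbb R:r/2\le|\sigma+i\tau|\le r\}$. For every bias measure, every $y\in(0,1)$ and $\lambda=\sigma+i\tau$ with $\tau\in E$,
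\begin{align}
\int_I(|x-y|+r)|G_\lambda(x,y)|^2dx&\le C,\label{e-L2}\\
\int_I|G_\lambda(x,y)|\,dx&\le Cr/\sigma,\label{e-L1}\\
\int_E|R_{\sigma+i\tau}f(y)|^2d\tau&\le Cr^2\sigma^{-1}\norm f_\infty^2.\label{e-square}
\end{align}
If $\sigma\ge r\cos\theta$ with $0\le\theta<\pi/2$, and $1<q<\infty$, then also
\begin{equation}\label{e-max}
|R_\lambda f(y)|\le C_{k,\theta,q}\,\HL_qf(y).
\end{equation}
\end{thm}

The proof occupies this section. We fix $\sigma,r,y$ and put
\[
\kappa=r^2/\sigma,\qquad h_0=r^{1/(2k+1)}\in[r,1].
\]

\subsection{A convexity identity}

We call $\xi=(\f,\alpha)\in\W\oplus\mathbb C$, with $\f=(\psi,c)$, a \emph{state}. To it we associate, linearly,
\[
u=T\f,\qquad w=u\,dx-\alpha\delta_y,\qquad v_j(s)=\int_{(s,1]}\frac{(x-s)^j}{j!}\,dw(x)\quad(0\le j\le k),
\]
and $\f^*=T^*w=(v_k,(v_j(0))_j)\in\W$. In the sense of distributions on $(0,1)$,
\begin{equation}\label{e-ode}
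u^{(k+1)}=\psi\nu,\qquad v_0'=-w,\qquad v_j'=-v_{j-1}\quad(1\le j\le k).
\end{equation}
Also $u^{(j)}(0+)=c_j$ and $v_j(1)=0$. The \emph{resolvent state} $\xi_\lambda=((\lambda+T^*T)^{-1}T^*\delta_y,1)$ satisfies
\[
u=G_\lambda(\cdot,y),\qquad\f^*=-\lambda\f.
\]

For any state define
\[
F=\frac{k+1}2|v_0|^2-\sum_{j=0}^{k-1}(k-j)\Re\bigl(\overline{u^{(j)}}\,v_{j+1}\bigr).
\]
Differentiating with \eqref{e-ode}, we find on $(0,y)\cup(y,1)$
\[
F'=-\Re\sum_{j=0}^k\overline{u^{(j)}}\,v_j,\qquad F''=|u|^2dx-\Re(\bar\psi v_k)\,\nu.
\]
In particular, $F$ is convex on each side of $y$ for resolvent states.

Let $\omega\ge0$ be continuous on $I$, with $\omega(y)=0$, $\omega'(y\pm)=\pm1$, and $\omega'$ absolutely continuous on each side of $y$. Write
\[
\norm u_\omega^2=\int_I\omega|u|^2dx,\qquad
\jap{\f,\tilde\f}_\omega=\int\omega\,\psi\overline{\tilde\psi}\,d\nu+\omega(0)\sum_jc_j\overline{\tilde c_j},
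\]
and $\norm\f_\omega^2=\jap{\f,\f}_\omega$. We integrate $\omega F''$ by parts twice on each side of $y$. Since $F(1)=F'(1-)=0$ and $F'(0+)=-\Re\sum_j\bar c_jv_j(0)$, we obtain
\begin{equation}\label{e-identity}
\norm u_\omega^2-\Re\jap{\f^*,\f}_\omega=F(y+)+F(y-)+\omega'(0)F(0)+\int_{I\setminus\{y\}}\omega''F\,dx.
\end{equation}
We shall bound each term on the right. The quadratic forms involved are sums of their values at $\Re\xi$ and $\Im\xi$, so in proving these bounds we may assume that the state is real.

Two elementary estimates will be used repeatedly. First, let $U$ be an interval of length $d$ on one side of $y$, and let $\rho\in C_c^\infty(U)$ satisfy $|\rho^{(j)}|\le Cd^{-1-j}$ for $j\le k$. Moving all derivatives off $u$ by integration by parts shows that
\begin{equation}\label{e-average}
\int_U|u|\le B,\quad\sup_U|v_j|\le Bd^j\ \ (0\le j\le k)\quad\Longrightarrow\quad\Bigl|\int F\rho\Bigr|\le CB^2.
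\end{equation}
Second, on an interval $U\subset I$ of length $h_0$,
\begin{equation}\label{e-taylor}
\sup_U|u^{(j)}|^2\le Ch_0^{-2j-1}\int_U\bigl(|u|^2dx+r|\psi|^2d\nu\bigr),\qquad0\le j<k.
\end{equation}
Indeed, $u$ is a polynomial of degree at most $k$ plus a remainder whose $j$th derivative is bounded by $h_0^{k-j}\int_U|\psi|\,d\nu$. One then uses $\nu(U)\le1$ and the equivalence of norms on polynomials. From \eqref{e-taylor}, the definition of $F$ and $r=h_0^{2k+1}\le1$, we deduce
\begin{equation}\label{e-F0}
|F(0)|\le Ch_0\Bigl(\int_0^{h_0}\bigl(|u|^2dx+r|\psi|^2d\nu\bigr)+r^{-1}\sum_j|v_j(0)|^2\Bigr).
\end{equation}

\subsection{Heavy and light intervals}

A tight cluster of biases acts almost like a single neuron, so the mass of an interval is not the right measure of its size. For a finite positive measure $\mu$ on $I$ we use instead
\[
\mm(\mu)=\min\Bigl\{\int P^2d\mu:\ P\text{ real, monic, of degree }k\Bigr\}.
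\]
The roots of $P$ may be taken in any closed interval carrying $\mu$, since projecting them onto that interval does not increase $|P|$ there. Consequently $\mm$ is monotone, $\mm(\mu)\le\mu(I)$, and $\mm$ is continuous in total variation.

\begin{lem}\label{l-sample}
If $\mm(\mu)>0$, there are random distinct points $s_0,\dots,s_k$, with law absolutely continuous with respect to $\mu^{\otimes(k+1)}$, such that for every continuous $v$,
\[
Z^2:=\sum_{i=0}^k\frac{|v(s_i)|^2}{\prod_{j\ne i}(s_i-s_j)^2}\qquad\text{satisfies}\qquad
\mathbb EZ^2\le\frac{k+1}{\mm(\mu)}\int|v|^2d\mu.
\]
On an interval of length $d$ containing these points, the Lagrange interpolant $P_v$ of $v$ satisfies $|P_v^{(j)}|\le CZd^{k-j}$ for $0\le j\le k$.
\end{lem}

\begin{proof}
We use the density that occurs in Heine's formula for orthogonal polynomials. Let $\Delta_l$ be the Vandermonde determinant in $l$ variables and $a_l=\int\Delta_l^2\,d\mu^{\otimes l}$. The support of $\mu$ has more than $k$ points, so $a_k>0$. Integrating in one variable first gives $a_{k+1}\ge\mm(\mu)a_k$. Under the law $a_{k+1}^{-1}\Delta_{k+1}^2\,\mu^{\otimes(k+1)}$, each term of $Z^2$ has expectation at most $(a_k/a_{k+1})\int|v|^2d\mu$. The last assertion follows from Lagrange's formula.
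\end{proof}

Let $J$ be an interval in $(0,y)$ or in $(y,1)$, and let $a\notin J$ be its endpoint nearer to $y$. We call $J$ \emph{heavy} if $\mm(|s-a|\,\nu|_J)\ge\kappa$, and \emph{light} if $\mm(|s-a|\,\nu|_J)\le\kappa$. In the next two proofs we use $|s-a|$ as the coordinate, so that $a=0$. A reflection only changes signs in \eqref{e-ode}, which play no role there.

\begin{lem}\label{l-heavy}
If $J$ is heavy, there is a probability density $\rho_J$ on $J$ such that, for all states,
\[
\Bigl|\int F\rho_J\Bigr|\le C\int_J|s-a|\bigl(|u|^2ds+\kappa^{-1}|v_k|^2d\nu\bigr).
\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{l-sample} to $\mu=s\,\nu|_J$ and $v=v_k$. Put $x=\max_is_i$, $e=v-P_v$ and $X^2=\int_Js|u|^2ds$. As $|e^{(k+1)}|=|u|$ on $J$, the Cauchy--Schwarz inequality gives
\[
|e^{(k)}(s)-e^{(k)}(x)|\le X\sqrt{\log(x/s)},\qquad0<s\le x.
\]
The divided difference of $e$ at $s_0,\dots,s_k$ vanishes. By the Hermite--Genocchi formula, $e^{(k)}(\sum_i\vartheta_is_i)$ therefore has mean zero when $\vartheta$ is uniform on the standard simplex. If $x=s_l$, then $\sum_i\vartheta_is_i\ge\vartheta_lx$, and $\sqrt{\log(1/\vartheta_l)}$ is integrable on the simplex. Hence $|e^{(k)}(x)|\le CX$. It follows that $|e^{(k)}|\le CX$ on $[x/2,x]$ and that $\int_0^x|e^{(k)}|\le CxX$.

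By Rolle's theorem each $e^{(j)}$ with $j<k$ has a zero in $(0,x]$, so $|e^{(j)}|\le Cx^{k-j}X$ there. Adding the bounds for $P_v$, we get $|v_j|\le C(X+Z)x^j$ on $[x/2,x]$ for $0\le j\le k$. Also $\int_{x/2}^x|u|\le X$. Let $\rho_x$ be a fixed smooth, compactly supported probability density, rescaled to $(x/2,x)$. By \eqref{e-average}, $|\int F\rho_x|\le C(X^2+Z^2)$. We take $\rho_J=\mathbb E\rho_x$, which does not depend on the state.
\end{proof}

\begin{lem}\label{l-light}
Let $J$ be open and light, and put $\mathcal E_J=\int_J|s-a|(|u|^2ds+\kappa|\psi|^2d\nu)$. Then
\[
|u|\le\int\frac{1_U}{|U|}\,d\pi(U)\qquad\text{a.e.\ on }J,
\]
where $\pi$ is a positive measure of mass at most $C\mathcal E_J^{1/2}$, carried by the subintervals of $J$ with endpoint $a$ and by $k+1$ further subintervals. In particular, $\int_J|u|\le C\mathcal E_J^{1/2}$.
\end{lem}

\begin{proof}
Perturbing a minimizer, choose a monic $P$ with distinct roots $z_1,\dots,z_k\in J$ and $\int_JsP^2d\nu\le2\kappa$. For $s\in J$ other than a root, let $B_s(x)$ be $k+1$ times the divided difference of $(\cdot-x)_+^k$ at $0,s,z_1,\dots,z_k$. This B-spline is a probability density on $(0,\bar s)$, where $\bar s=\max(s,z_1,\dots,z_k)$, and $B_s\le(k+1)/\bar s$; see \cite[Chapter~5]{DL}. Thus $\int xB_s(x)^2dx\le k+1$. On $J\setminus\{z_1,\dots,z_k\}$ we have
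\[
B_s^{(k+1)}=(-1)^{k+1}\frac{(k+1)!}{sP(s)}\,\delta_s.
\]
Set
\[
u_1=\frac{(-1)^{k+1}}{(k+1)!}\int_JB_s\;sP(s)\psi(s)\,d\nu(s).
\]
Since $\int_J|sP\psi|\,d\nu\le(2\mathcal E_J)^{1/2}$, the function $u_1$ has a majorant of the required form, and $\int_Jx|u_1|^2dx\le C\mathcal E_J$. The roots cut $J$ into $k+1$ intervals $U$. On each of them, $u-u_1$ is a polynomial of degree at most $k$ by \eqref{e-ode}. Since $x\ge x-\inf U$, the equivalence of norms on polynomials gives
\[
|U|^2\sup_U|u-u_1|^2\le C\int_Ux|u-u_1|^2dx\le C\mathcal E_J.\qedhere
\]
\end{proof}

\subsection{Estimates near the source}

The length scale at $y$ is $h=h(y)=\max\{h_0,\ell(y)\}\le1$, where
\[
\ell(y)=\sup\bigl\{0<\ell\le\min(y,1-y):\ \ell\,\mm(\nu|_{(y-\ell,y+\ell)})\le r\bigr\}.
\]
For a state put
\[
D_0=|\alpha|^2+h\bigl(\norm u^2+r\norm\f^2+r^{-1}\norm{\f^*}^2\bigr).
\]

\begin{lem}\label{l-source}
Every state satisfies
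\begin{gather}
|u(y)|^2\le Ch^{-1}\bigl(\norm u^2+r\norm\f^2\bigr),\label{e-point}\\
|v_j(y\pm)|\le Ch^jD_0^{1/2}\quad(0\le j\le k),\qquad|F(y\pm)|\le CD_0.\label{e-Fy}
\end{gather}
For $\lambda$ as in Theorem~\ref{t-res}, $D_0(\xi_\lambda)\le C$ and $|G_\lambda(x,y)|\le C(h(x)h(y))^{-1/2}$.
\end{lem}

\begin{proof}
If $h=h_0$, then \eqref{e-point} follows from \eqref{e-taylor}. Otherwise let $U=(y-h/2,y+h/2)$, and choose a monic $P$ with $k$ distinct roots in $U$ and $\int_UP^2d\nu\le3r/h$. Let $V$ be $Y(y-\cdot)$ minus its interpolant of degree less than $k$ at these roots. Then $|V^{(k)}|\le1$. The interpolation error formula and Rolle's theorem give $|V|\le|P|$ and $|V^{(j)}|\le h^{k-j}$ on $U$. Let $\chi\in C_c^\infty(U)$ be a cutoff at scale $h$, equal to one near $y$. Then $(\chi V)^{(k+1)}$ equals $\pm\delta_y$ plus a function supported in $U$ and bounded by $C/h$. Testing $u^{(k+1)}=\psi\nu$ against $\chi V$ yields
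\[
|u(y)|\le\int_U|P\psi|\,d\nu+\frac Ch\int_U|u|,
\]
which implies \eqref{e-point}.

Next let $U=[y-2h,y+2h]\cap I$, so that $|w|(U)\le CD_0^{1/2}$. We claim that $|v_j|\le Ch^jD_0^{1/2}$ on $U$. If $1\in U$, integrate \eqref{e-ode} from $1$. If $0\in U$, integrate from $0$, using
\[
|v_j(0)|\le\norm{\f^*}\le(rD_0/h)^{1/2}\le h^kD_0^{1/2}.
\]
In the remaining case, $\mm(\nu|_U)\ge r/(2h)$ by the definition of $\ell(y)$. Lemma~\ref{l-sample} for $v=v_k$ then provides points of $U$ with $Z^2\le CD_0$. The function $e=v-P_v$ has $k+1$ zeros, and the oscillation of $e^{(k)}$ on $U$ is at most $|w|(U)$. As $e^{(k-1)}$ has two zeros, $|e^{(k)}|\le|w|(U)$. Rolle's theorem bounds the lower derivatives, and the claim follows.

Let $U'$ be the longer component of $U\setminus\{y\}$, whose length lies in $[h/2,2h]$. By rescaling a fixed signed function, choose $\rho$ on $U'$ as in \eqref{e-average} with $\int\rho=1$ and $\int(s-y)\rho(s)\,ds=0$. Then $|\int F\rho|\le CD_0$. By Taylor's formula, the limit of $F$ at $y$ from $U'$ differs from $\int F\rho$ by at most
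\[
Ch\,|F''|(U')\le Ch\bigl(\norm u^2+\norm\f\norm{\f^*}\bigr)\le CD_0.
\]
The jump of $F$ at $y$ comes only from $|v_0|^2$, so it is also at most $CD_0$. This proves \eqref{e-Fy}.

For $\xi_\lambda$ we have $\norm u^2+\lambda\norm\f^2=\overline{u(y)}$. Since $\Re\lambda>0$ and $|\lambda|\ge r/2$, this gives $\norm u^2+r\norm\f^2\le C|u(y)|$. By \eqref{e-point}, $\norm u^2+r\norm\f^2\le C/h$, and hence $D_0\le C$. Applying \eqref{e-point} at the point $x$ gives the last assertion.
\end{proof}

\subsection{Construction of the weight}

Starting from $a=y$, let $b$ be the supremum of the $b'\le1$ for which $(a,b')$ is light. By the continuity of $\mm$, we have $b>a$, the interval $(a,b)$ is light, and $(a,b]$ is heavy if $b<1$. In the latter case we repeat the construction from $b$. A heavy interval has $\nu$-mass at least $\kappa$, so the process stops. We obtain a partition of $(y,1)$ into \emph{cells} $J_1,J_2,\dots$ with light interiors, all heavy except possibly the last.

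In the same way, moving to the left from $y$, we partition $(x_*,y)$, where
\[
x_*=\min\{y,\,C_1h_0r/\sigma\}.
\]
Define $\omega$ by $\omega(y)=0$, $\omega'(y\pm)=\pm1$ and
\[
\omega''=\gamma(1+\gamma)^{i-1}\rho_{J_i}
\]
on the $i$th cell of either side, except on the last one. Elsewhere in $I\setminus\{y\}$ put $\omega''=0$. The constants $C_1\ge2$ and $\gamma>0$ are chosen in the next proof and depend only on $k$. By construction,
\begin{equation}\label{e-growth}
\omega(s)\ge|s-y|\ \text{ on }I,\qquad\omega(s)\ge(1+\gamma)^{i-1}|s-a|\ \text{ on }J_i,
\end{equation}
where $a$ is the endpoint of $J_i$ nearer to $y$. Put
\[
D=\norm u_\omega^2+\sigma\norm\f_\omega^2+\kappa^{-1}\norm{\f^*}_\omega^2.
\]

\begin{lem}
Every state satisfies
\begin{gather}
\bigl|\norm u_\omega^2-\Re\jap{\f^*,\f}_\omega\bigr|\le\tfrac14D+CD_0,\label{e-main}\\
\norm u_1^2\le C\bigl(\norm u_\omega^2+\kappa\norm\f_\omega^2+(r/\sigma)h_0\norm u^2\bigr).\label{e-embed}
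\end{gather}
\end{lem}

\begin{proof}
We use \eqref{e-identity}. The terms $F(y\pm)$ are bounded by \eqref{e-Fy}. By Lemma~\ref{l-heavy} and \eqref{e-growth}, $|\int\omega''F|\le C\gamma D$, which is at most $D/8$ for small $\gamma$.

If $x_*=y$, then $\omega'(0)=-1$, and \eqref{e-F0} gives $|\omega'(0)F(0)|\le CD_0$. Suppose $x_*<y$. Since $\omega$ is affine on $[0,x_*]$,
\[
\omega\ge(C_1-1)(r/\sigma)h_0\,|\omega'(0)|\qquad\text{on }[0,h_0].
\]
We have $r=(r/\sigma)\sigma$ and $r^{-1}=(r/\sigma)\kappa^{-1}$. Hence \eqref{e-F0} gives $|\omega'(0)F(0)|\le CD/(C_1-1)$, which is at most $D/8$ for large $C_1$. This proves \eqref{e-main}.

By \eqref{e-growth}, on either side of $y$,
\begin{equation}\label{e-cells}
\sum_i(1+\gamma)^{i-1}\mathcal E_{J_i}\le\norm u_\omega^2+\kappa\norm\f_\omega^2,
\end{equation}
where $\mathcal E_{J_i}$ refers to the interior of the cell. Lemma~\ref{l-light} and the Cauchy--Schwarz inequality in $i$ bound $(\int_{x_*}^1|u|)^2$ by a constant times the right side. Finally, $(\int_0^{x_*}|u|)^2\le x_*\norm u^2$.
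\end{proof}

\subsection{Proof of Theorem~\ref{t-res}}

\noindent\textbf{1. Integral bounds.} For $\xi_\lambda$, the left side of \eqref{e-main} equals $\norm u_\omega^2+\sigma\norm\f_\omega^2$. This is at least $D/2$, because $|\lambda|^2/\kappa\le\sigma$. As $\omega$ is bounded, $D$ is finite, and Lemma~\ref{l-source} gives
\begin{equation}\label{e-D}
D(\xi_\lambda)+D_0(\xi_\lambda)\le C.
\end{equation}
Now \eqref{e-L2} follows from \eqref{e-growth} and $h\ge r$, and \eqref{e-L1} follows from \eqref{e-embed} and $\kappa/\sigma=(r/\sigma)^2$.
\medskip

\noindent\textbf{2. The square function.} For $\eta\in L^2(E)$, consider the states
\[
\xi(z)=\int_E\eta(\tau)e^{-(\sigma+i\tau)z}\xi_{\sigma+i\tau}\,d\tau,\qquad z\ge0.
\]
They tend to zero as $z\to\infty$ and satisfy $\partial_z\f=\f^*$. Thus \eqref{e-main} gives $|\partial_z\norm\f_\omega^2|\le C(D+D_0)$. The form $D+D_0$ is nonnegative and does not depend on $\tau$. By Plancherel's theorem and \eqref{e-D},
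\[
\norm{\f(0)}_\omega^2\le C\int_0^\infty(D+D_0)(\xi(z))\,dz\le C\norm\eta_{L^2(E)}^2.
\]
The output of $\xi(0)$ is $u=\int_E\eta(\tau)G_{\sigma+i\tau}(\cdot,y)\,d\tau$. The triangle inequality and \eqref{e-D} give
\[
\norm u_\omega^2+h_0\norm u^2\le C\norm\eta_{L^1(E)}^2\le Cr\norm\eta_{L^2(E)}^2.
\]
By \eqref{e-embed}, $\norm u_1^2\le C\kappa\norm\eta_{L^2(E)}^2$. Pairing $u$ with $f$ and taking the supremum over $\eta$ proves \eqref{e-square}.
\medskip

\noindent\textbf{3. A pointwise bound.} In the remaining steps, constants may depend on $\theta$ and $q$. We show that
\begin{equation}\label{e-offdiag}
|G_\lambda(x,y)|\le C/d,\qquad d=|x-y|>0.
\end{equation}
Suppose $h(y)>4d$. Then $h(x)\ge h(y)/2$. This is clear if $h(y)=h_0$. Otherwise it holds because the interval of radius $\ell(y)/2$ about $x$ lies in the interval of radius $3\ell(y)/4$ about $y$. Lemma~\ref{l-source} now gives \eqref{e-offdiag}. By symmetry, it remains to treat the case $h(x),h(y)\le4d$.

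Let $u,v_j$ belong to the resolvent state with source $y$, and $\tilde u,\tilde v_j$ to the one with source $x$. By \eqref{e-L1}, $|v_0|+|\tilde v_0|\le C$ on $I$. By \eqref{e-Fy} and integration, $|v_j|+|\tilde v_j|\le Cd^j$ between $x$ and $y$. Put
\[
\Theta=\sum_{j=0}^k\bigl(u^{(j)}\tilde v_j-\tilde u^{(j)}v_j\bigr).
\]
Using \eqref{e-ode}, and $v_k=-\lambda\psi$, $\tilde v_k=-\lambda\tilde\psi$ $\nu$-a.e., we get $\Theta'=G_\lambda(x,y)(\delta_x-\delta_y)$. Since $\Theta(1-)=0$, the function $\Theta$ is the constant $\pm G_\lambda(x,y)$ between $x$ and $y$. Average it there against a smooth probability density at scale $d$, and move all derivatives off $u$ and $\tilde u$. The result is $|G_\lambda(x,y)|\le Cd^{-1}(\norm u_1+\norm{\tilde u}_1)$, which proves \eqref{e-offdiag}.
\medskip

\noindent\textbf{4. Domination by a maximal function.} Let $u=G_\lambda(\cdot,y)$. By \eqref{e-cells} and \eqref{e-D}, $\mathcal E_{J_i}\le C(1+\gamma)^{-i}$. Call an interval $U$ \emph{short} if $|U|\le\dist(U,y)$. If $U$ is not short, the average of $|f|$ over $U$ is at most $2\HL f(y)$. The short intervals in the majorant of Lemma~\ref{l-light} are covered by at most $k+2$ short subintervals of $J_i$, since those with endpoint $a$ are nested. The integral of $|uf|$ over the rest of $J_i$ is therefore at most $C\mathcal E_{J_i}^{1/2}\HL f(y)$. On a short $U\subset J_i$, H\"older's inequality and \eqref{e-offdiag} give
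\[
\int_U|uf|\le\Bigl(\int_U|u|\Bigr)^{1-1/q}\Bigl(\int_U|u||f|^q\Bigr)^{1/q}\le C\mathcal E_{J_i}^{(1-1/q)/2}\,\HL_qf(y).
\]
Both bounds are summable in $i$. Finally, $x_*\le Ch_0$ and $|u(x)|\le C\min\{h_0^{-1},|x-y|^{-1}\}$. Hence $|u|\le C/y$ on $(0,x_*)$, and this interval contributes at most $C\HL f(y)$. This proves \eqref{e-max}. \qed

\section{Convergence in $L^p$ and almost everywhere}

To prove Theorem~\ref{t-Lp} we need a contour that enters the left half-plane at a fixed angle. Let $R^*_\theta f=\sup_{r>0}|R_{re^{i\theta}}f|$.

\begin{lem}\label{l-sector}
For $1<p<\infty$ there is $\theta_p\in(\pi/2,3\pi/4]$, depending only on $p$, such that $\norm{R^*_\theta f}_p\le C_{k,p}\norm f_p$ for $|\theta|\le\theta_p$.
\end{lem}

\begin{proof}
Let $\theta_0<\pi/2$ and $1<p_0<\infty$. We use \eqref{e-max} with $q<p_0$ when $|\lambda|\le1$, and \eqref{e-rough} when $|\lambda|\ge1$. The Hardy--Littlewood theorem then shows that $R^*_\theta$ is bounded on $L^{p_0}$, uniformly in $\nu$ and $|\theta|\le\theta_0$.

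For $|\theta|\le3\pi/4$, write $\Phi(r)=(R_{re^{i\theta}}-R_r)f=m(A/r)f$, where $|m(a)|+|am'(a)|\le C\min(a,1/a)$. At each point of $I$,
\[
\sup_{r>0}|\Phi(r)|^2\le\int_0^\infty\bigl(|\Phi(r)|^2+|r\Phi'(r)|^2\bigr)\frac{dr}r.
\]
By the spectral theorem, the integral of the right side over $I$ is at most $C\norm f_2^2$. Together with the bound for $R_0^*$, this proves the lemma for $p=2$, with $\theta_2=3\pi/4$.

For $p\ne2$, write $1/p=(1-\vartheta)/p_0+\vartheta/2$ with $0<\vartheta<1$ and $1<p_0<\infty$. Choose $\theta_0<\pi/2$ so that $\theta_p=(1-\vartheta)\theta_0+\vartheta\theta_2>\pi/2$. For $\beta\in[-1,1]$ and a positive simple function $r(x)$, consider the operators
\[
f\longmapsto(R_{\lambda(x,\zeta)}f)(x),\qquad\lambda(x,\zeta)=r(x)e^{i\beta((1-\zeta)\theta_0+\zeta\theta_2)},\qquad0\le\Re\zeta\le1.
\]
This family is analytic and uniformly bounded on $L^2$ in the strip, and it is uniformly bounded on $L^{p_0}$ when $\Re\zeta=0$. Stein's interpolation theorem for analytic families bounds it on $L^p$ at $\zeta=\vartheta$, independently of $r(\cdot)$ and $\beta$. Taking the supremum over $r(\cdot)$ gives the assertion for $\theta=\beta\theta_p$.
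\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-Lp}]
Constants may now depend on $p$ and $j$. Let $t\ge1$ and $r_1=|\cos\theta_p|/4$. In \eqref{e-contour} we take the contour made of the following pieces:
\begin{itemize}
\item the arc $|\lambda|=r_1/t$, $|\arg\lambda|\le\theta_p$;
\item the two segments $\arg\lambda=\pm\theta_p$, $r_1/t\le|\lambda|\le r_1$;
\item two horizontal segments from their outer ends to the line $\Re\lambda=-\norm A-\frac12$, and the vertical segment joining these.
\end{itemize}
On the arc, $|Q|\le C$. Elsewhere $|\Im\lambda|^2\le|\Re\lambda|/4$, so $|Q|\le e^{-t|\Re\lambda|/8}$ by \eqref{e-Q}. On the last three segments, $|G_\lambda|\le C$ by \eqref{e-rough}. Using \eqref{e-rough} also for $t\le1$, we conclude that
\[
\sup_n|K_nf|\le C\Bigl(R^*_{\theta_p}f+R^*_{-\theta_p}f+\int_{-\theta_p}^{\theta_p}R^*_\theta f\,d\theta+\norm f_1\Bigr).
\]
Lemma~\ref{l-sector} and $f-g_n=(1-K_n)(f-g_0)$ give the maximal inequality. On the same contour,
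\[
S^nA^j=\frac1{2\pi i}\oint Q(\lambda)(-\lambda)^j(1-R_\lambda)\frac{d\lambda}\lambda.
\]
Hence $\norm{S^nA^j}_p\le Ct^{-j}$ for $t\ge1$. For $t\le1$ this bound follows from \eqref{e-rough} and $\norm A_p\le C$.

By the spectral theorem, $(1-2\e T^*T)^n\f$ converges in $\W$ to an element of $\Ker T$. Thus $S^nT\f\to0$ uniformly for every $\f\in\W$. In particular $S^ng_0\to0$ uniformly, and $K_nf\to\Pi f$ uniformly for $f$ in the dense subspace $\Ran T+\Ker T^*$ of $L^2$. For $p\le2$ this subspace is dense in $L^p$. The maximal inequality then shows that $\Pi$ extends boundedly to $L^p$, and that the convergence holds for all $f\in L^p$, in norm and almost everywhere. For $p>2$, convergence almost everywhere follows from the case $p=2$. Dominated convergence then gives convergence in norm and the boundedness of $\Pi$.

Finally, suppose that $\nu$ has full support and $T^*f=0$. The continuous function $s\mapsto\int Y(x-s)f(x)\,dx$ then vanishes identically, and $k+1$ differentiations give $f=0$. Hence $\Pi=1$.
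\end{proof}

\section{The learning process in the uniform norm}

\subsection{The upper bound in Theorem~\ref{t-sup}}

By \eqref{e-rough} we may assume that $t$ exceeds a large constant. Put $\sigma=1/t$ and $L=\min\{N,\log t\}$. In \eqref{e-contour} we integrate over the boundary of the rectangle
\[
-\norm A-\tfrac12\le\Re\lambda\le\sigma,\qquad|\Im\lambda|\le t^{-1/2},
\]
on which $|Q(\lambda)|\le Ce^{-t|\Re\lambda|/4}$.
\medskip

\noindent\textbf{1. The left and horizontal sides.} The part with $\Re\lambda\le-t^{-3/4}$ contributes at most $Ct\exp(-t^{1/4}/4)$ to $\norm{K_n}_\infty$, by \eqref{e-rough}. At the two right corners, \eqref{e-L2} and the Cauchy--Schwarz inequality give $\norm{R_\lambda}_\infty\le C\sqrt{\log t}$. So $\norm{(\lambda+A)^{-1}}_\infty\le C\sqrt{t\log t}$ there. By a Neumann series, this last bound persists within distance $2t^{-3/4}$ of the corners. The rest of the horizontal sides therefore contributes at most $Ct^{-3/4}\sqrt{t\log t}$. Both contributions are bounded.
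\medskip

\noindent\textbf{2. The middle of the right side.} Fix $y\in(0,1)$ and $f$ with $\norm f_\infty\le1$. Divide the right side into the blocks $r/2\le|\lambda|\le r$, where $r=2\sigma,4\sigma,\dots$, and let $E_r$ be the corresponding sets of Theorem~\ref{t-res}. By \eqref{e-square},
\begin{equation}\label{e-block}
\int_{E_r}|R_\lambda f(y)|\,d\tau\le Cr^{3/2}\sigma^{-1/2}.
\end{equation}
A block thus contributes at most $C(r/\sigma)^{1/2}$ to $|K_nf(y)|$. Let $r_0$ be the value of $r$ with $2\sqrt L\le r_0/\sigma<4\sqrt L$. The blocks with $r\le r_0$ contribute at most $CL^{1/4}$ in total.
\medskip

\noindent\textbf{3. The ends of the right side.} On the two segments with $|\lambda|\ge r_0$ we integrate by parts. There $Q$ has the primitive $(1+2\e\lambda)^{n+1}/(2\e(n+1))$, which is bounded by $C\sigma$, and
\[
\partial_\lambda(\lambda^{-1}R_\lambda)=-\lambda^{-2}(2R_\lambda-R_\lambda^2).
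\]
The four boundary terms are bounded, by \eqref{e-L1}. It remains to estimate
\begin{equation}\label{e-high}
\sum_{r>r_0}\frac\sigma{r^2}\int_{E_r}\bigl(|R_\lambda f(y)|+|R_\lambda^2f(y)|\bigr)d\tau,
\end{equation}
where the sum runs over the blocks that meet the contour.

Let $H(x)^2=\int_{E_r}|G_\lambda(x,y)|^2d\tau$. By \eqref{e-L2}, $\int_I(|x-y|+\sigma)H^2dx\le Cr$, so $\norm H_1^2\le Cr\log t$. If $N<\infty$, the atoms of $\nu$ and the point $y$ cut $I$ into at most $N+2$ intervals $U$. On each of them $H^2$ is a nonnegative polynomial of degree at most $2k$, and hence $(\int_UH)^2\le C\int_U|x-y|H^2$. This gives $\norm H_1^2\le CNr$. In all cases $\norm H_1^2\le CLr$, and \eqref{e-square} yields
\[
\int_{E_r}|R_\lambda^2f(y)|\,d\tau\le\int_IH(x)\Bigl(\int_{E_r}|R_\lambda f(x)|^2d\tau\Bigr)^{1/2}dx\le CL^{1/2}r^{3/2}\sigma^{-1/2}.
\]
With \eqref{e-block}, this bounds \eqref{e-high} by $C\sum_{r>r_0}(L\sigma/r)^{1/2}\le CL^{1/4}$. Therefore $\Lambda_n(\nu)\le CL^{1/4}$. \qed

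\subsection{The lower bound and the divergence in Theorem~\ref{t-sup}}

We place the biases in geometric progression near $x=1$, and construct an error that disperses over many of these scales during training. Below, $M$ is a large integer, and $O(M^{-\infty})$ denotes a quantity that is $O(M^{-l})$ for every $l$, uniformly in $n$, $\e$ and the time parameter $s\in[0,1]$.
\medskip

\noindent\textbf{1. The biases.} Put $\phi(z)=(k+1)(1-z)_+^k$ and $e_j(x)=2^j\phi(2^j(1-x))$, so that $\norm{e_j}_1=1$ for $j\ge0$. Let
\[
\mu=((k+1)!)^2\sum_{j=M}^{3M}2^{j(2k+1)}\delta_{1-2^{-j}},\qquad\nu=\nu_0+t^{-1}\mu,
\]
where $\nu_0$ is carried by $(0,1-d]$ for a fixed $d\in(0,1)$, and $2^{-M}<d/2$. We assume that $\nu$ has mass at most one. Then $tA=tA_0+B$, where $A_0$ is the learning operator of $\nu_0$ and
\[
Bu=\int\jap{u,Y(\cdot-z)}\,Y(\cdot-z)\,d\mu(z)=\sum_{j=M}^{3M}2^{-j}\jap{u,e_j}e_j.
\]
Thus $Be_l=\sum_{j=M}^{3M}\gamma_{j-l}e_j$ with $\gamma_l=\int_0^1\phi(2^lz)\phi(z)\,dz$. We have $\gamma_l=O(2^{-l})$ for $l>0$ and $\gamma_l=k+1+O(2^l)$ for $l\le0$. For small $\theta\ne0$, the distribution $\sum_l\gamma_le^{-il\theta}$ therefore coincides with a function
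\[
\Gamma(\theta)=\frac{i(k+1)}\theta+\Gamma_0(\theta),\qquad\Gamma_0\text{ smooth near }0.
\]
We also have
\begin{equation}\label{e-ell1}
C^{-1}\sum_{j=M}^{3M}|b_j|\le\Bigl\|\sum_{j=M}^{3M}b_je_j\Bigr\|_1\le\sum_{j=M}^{3M}|b_j|.
\end{equation}
Indeed, on $2^{-j-1}<1-x<2^{-j+1}$ the sum consists of two polynomial pieces, and its $k$th derivative jumps by $(k+1)!\,2^{j(k+1)}b_j$. Its $L^1$ norm on this interval is thus at least $|b_j|/C$.
\medskip

\noindent\textbf{2. A wave packet.} Fix a nonzero $\chi\in C_c^\infty((1,2))$, put $\theta_0=(2(k+1)/M)^{1/2}$, and set
\[
b_j(s)=\int\chi(\theta/\theta_0)\,e^{i(j-2M)\theta-s\Gamma(\theta)}d\theta,\qquad j\in\mathbb Z,\quad0\le s\le1.
\]
These are the Fourier coefficients of a smooth function that vanishes near zero. Hence
\[
b_j'=-\sum_{l\in\mathbb Z}\gamma_{j-l}b_l,\qquad\sum_{j\in\mathbb Z}b_j=0.
\]
Clearly $|b_j|+|b_j'|+|b_j''|\le CM^{1/2}$. Also $|b_{2M+l}(0)|\le C\theta_0(1+\theta_0|l|)^{-2}$, so $\sum_j|b_j(0)|\le C$.

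The phase in $b_{2M+l}$ is $l\theta-s(k+1)/\theta$. For $|l|>M$, its derivative has modulus at least $|l|/2$ on the support of the integrand. We substitute $\theta=\theta_0\vartheta$ and integrate by parts repeatedly, gaining a factor $(\theta_0|l|)^{-1}$ each time. This gives
\begin{equation}\label{e-tail}
\sum_{j\notin[M,3M]}\bigl(|b_j(s)|+|b_j'(s)|\bigr)=O(M^{-\infty}).
\end{equation}
At $s=1$, the second derivative of the phase has size $\theta_0^{-3}$, and the amplitude has total variation at most $C$. Van der Corput's lemma gives $\sup_j|b_j(1)|\le C\theta_0^{3/2}$, while Parseval's identity gives $\sum_j|b_j(1)|^2\ge\theta_0/C$. Hence
\[
\sum_j|b_j(1)|\ge\theta_0^{-1/2}/C\ge M^{1/4}/C.
\]

Let $u(s)=\sum_{j=M}^{3M}b_j(s)e_j$. By \eqref{e-ell1} and \eqref{e-tail}, for large $M$,
\[
\norm{u(0)}_1\le C,\qquad\norm{u(1)}_1\ge M^{1/4}/C,\qquad\norm{\partial_su+Bu}_1=O(M^{-\infty}).
\]
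Moreover, $u$, $\partial_su$ and $\partial_s^2u$ have $L^1$ norms at most $CM^{3/2}$.
\medskip

\noindent\textbf{3. Comparison with gradient descent.} The moments $\int_I(1-x)^lu(s)\,dx$, $0\le l\le k$, and their $s$-derivatives are $O(M^{-\infty})$. For $l=0$ this follows from $\sum_jb_j=0$ and \eqref{e-tail}. For $l\ge1$ it holds because $1-x\le2^{-M}$ on the support of $u$. Let $\zeta(s)$ be the function with the same moments that is a polynomial of degree at most $k$ on $[1-d,1-d/2]$ and vanishes elsewhere. Then $\norm\zeta_1+\norm{\partial_s\zeta}_1=O(M^{-\infty})$, with constants depending on $d$.

We have $B\zeta=0$ because the supports are disjoint. We also have $A_0(u-\zeta)=0$, because every output of the network of $\nu_0$ is a polynomial of degree at most $k$ on $[1-d,1]$. Put $u_l=(u-\zeta)(l/n)$. Since $S=1-tA/n$,
\[
u_{l+1}-Su_l=u_{l+1}-u_l+n^{-1}Bu(l/n).
\]
By Taylor's formula, if $n\ge M^3$ and $M\ge M_0(k,d)$, then
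\begin{equation}\label{e-defect}
\sum_{l<n}\norm{u_{l+1}-Su_l}_1\le O(M^{-\infty})+CM^{3/2}/n\le\frac1{2M}.
\end{equation}
Writing $u_n=S^nu_0+\sum_{l<n}S^{n-1-l}(u_{l+1}-Su_l)$, we obtain
\begin{equation}\label{e-lower}
M^{1/4}\le C\Lambda_n(\nu)+CM^{-1}\max_{l<n}\Lambda_l(\nu).
\end{equation}

Now take $\nu_0=0$, $d=1/2$ and $M=\lfloor c_*\min\{N,\log(2+t)\}\rfloor$, where $c_*>0$ is small and depends only on $k$. If $M$ exceeds a suitable constant, then $2M+1\le N$, the mass of $\nu$ is at most one, and $n\ge t\ge M^3$. The upper bound already proved gives $\Lambda_l(\nu)\le CM^{1/4}$ for all $l$. So \eqref{e-lower} implies $\Lambda_n(\nu)\ge M^{1/4}/C$. For bounded $M$ it is enough to note that $\Lambda_n\ge1$, since $K_n$ is compact. This proves the lower bound.
\medskip

\noindent\textbf{4. A single smooth density.} For fixed $M$, replace the atoms of $\mu$ by smooth nonnegative bumps of the same masses, supported in $(1-d/2,1)$. If the bumps are narrow enough, $B$ changes by at most $M^{-3}$ as an operator on $L^1$, and still $B\zeta=0$. The sum in \eqref{e-defect} increases by at most $CM^{-3/2}$. Thus \eqref{e-lower} also holds for this smooth $\mu$, which does not depend on $n$.

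Let $X$ be the set of $\rho\in C^\infty(I)$ with $\rho\ge0$ and $\int\rho\le1$ that vanish to infinite order at $1$. It is a closed convex subset of the Fr\'echet space $C^\infty(I)$. For $K\in\mathbb N$, the set $X_K=\{\rho\in X:\sup_n\Lambda_n(\rho\,dx)\le K\}$ is closed. Suppose that it has an interior point $\rho_0$ in $X$. By density, we may assume that $\int\rho_0<1$ and that $\rho_0$ vanishes on some $[1-d,1]$. For fixed $M$ and large $n$, the density of $\rho_0\,dx+t^{-1}\mu$ lies in $X_K$. Then \eqref{e-lower} gives $M^{1/4}\le CK$ for all large $M$, a contradiction.

For each $l\ge2$, the densities positive on $[0,1-1/l]$ form an open dense subset of $X$. By Baire's theorem, there is $\rho\in X$, positive on $[0,1)$, with $\sup_n\Lambda_n(\rho\,dx)=\infty$. The operators $K_n$ have continuous symmetric kernels, so their norms on $C(I)$, $L^1(I)$ and $L^\infty(I)$ agree. The uniform boundedness principle now supplies the two targets, since $g_n-K_nf\to0$ uniformly. This completes the proof of Theorem~\ref{t-sup}. \qed

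\subsection{Nondegenerate densities}

\begin{proof}[Proof of Theorem~\ref{t-reg}]
Write $\nu=\rho\,dx$, and let constants depend on the bounds for $\rho$. Then $T$ is an isomorphism of $\W$ onto $H^{k+1}(I)$, with
\[
\norm{T^{-1}u}^2=\int_I|u^{(k+1)}|^2\rho^{-1}dx+\sum_{j=0}^k|u^{(j)}(0)|^2.
\]
Let $0<|\lambda|\le1$, $|\arg\lambda|\le3\pi/4$ and $h=|\lambda|^{1/(2k+2)}$. Put
\[
\mathfrak a(u,v)=\jap{u,v}+\lambda\jap{T^{-1}u,T^{-1}v},\qquad[u]^2=\sum_{j=0}^{k+1}h^{2j}\norm{u^{(j)}}^2.
\]
Then $\mathfrak a(G_\lambda(\cdot,y),v)=\overline{v(y)}$. The Sobolev interpolation inequalities give $[u]^2\le C|\mathfrak a(u,u)|$, and $\norm{u^{(j)}}_\infty^2\le Ch^{-2j-1}[u]^2$ for $j\le k$. With $e_\beta(x)=e^{\beta(x-y)/h}$ and $|\beta|\le1$, Leibniz's rule therefore shows that
\[
|\mathfrak a(e_{-\beta}u,e_\beta u)-\mathfrak a(u,u)|\le C|\beta|\,[u]^2.
\]
Fix $|\beta|$ small and take $u=e_\beta G_\lambda(\cdot,y)$. We obtain $[u]^2\le C|u(y)|\le Ch^{-1/2}[u]$, and hence $\norm u_\infty\le C/h$. Using both signs of $\beta$,
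\[
|G_\lambda(x,y)|\le Ch^{-1}e^{-|\beta||x-y|/h}.
\]
Thus $\norm{R_\lambda}_1=\norm{R_\lambda}_\infty\le C$ and $|R_\lambda f|\le C\HL f$. The contour of Section~4, with angle $3\pi/4$, transfers these bounds to $K_n$, uniformly in $n$. On $\Ran T=H^{k+1}(I)$ we know that $K_nf\to f$ uniformly. This space is dense in $L^1(I)$ and in $C(I)$, and $\HL$ is of weak type $(1,1)$. The theorem follows.
\end{proof}

\section{Conclusion and discussion}

For fixed biases in one dimension, gradient descent with the $L^2$ loss converges in every $L^p$, $1<p<\infty$, and almost everywhere, with stability bounds that hold for all placements of the biases. In the uniform norm the placement matters, and we have determined the order of its worst effect. We add three remarks.
\begin{itemize}
\item Letting $\lambda\downarrow0$ in \eqref{e-L1} gives $\norm\Pi_\infty\le C$. For finitely many biases this is Shadrin's theorem \cite{Sh}, which we did not use. The amplification by $N^{1/4}$ is therefore transient: it occurs during training and is absent from the fully trained network.
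\item The density in Theorem~\ref{t-sup} is smooth and vanishes at a single point. So the lower bound on the density in Theorem~\ref{t-reg} cannot be replaced by full support.
\item We have not determined the optimal dependence of the constants on $k$ and $p$, nor whether convergence almost everywhere holds for all $f\in L^1$ and all bias measures.
\end{itemize}

The identity \eqref{e-identity} uses that the input is one-dimensional and that the loss is taken with respect to Lebesgue measure. Empirical losses, other input distributions and several input variables are not covered by our results.

\end{document}
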